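# On the Number of Inner Iterations in Proximal Optimal Transport: Linear Growth Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact proximal point method for optimal transport (IPOT) approximates each proximal step by a few warm-started Sinkhorn sweeps. Its guarantee assumes summable inner errors and does not say how many sweeps to run. Recent counterexamples concern a single sweep per step. They leave open how fast this number must grow to make the method reliable.

We determine the required growth. Suppose that the costs lie in $[0,1]$, the proximal parameter is $\beta$, and unequal subset sums of the two marginals differ by at least $\Delta$. Then $14t/(\beta\Delta)$ sweeps at iteration $t$ suffice, and for small $\beta$ this is optimal up to an absolute constant. A regular schedule $L_t$ therefore solves every transport problem if and only if $L_t/t\to\infty$. We also give matching bounds on the steady-state error of linear schedules. The warm start is responsible for this cost: without it, any schedule with $L_t\to\infty$ converges.

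## I. Introduction

We study the discrete optimal transport problem

$$
\min_{P\in\mathcal U}\ \langle C,P\rangle,\qquad \mathcal U=\{P\in\mathbb R_+^{m\times n}: P\mathbf 1=a,\ P^{\mathsf T}\mathbf 1=b\},\tag{1}
$$

where $a$ and $b$ are positive probability vectors. Sinkhorn's algorithm solves an entropic approximation of (1) [1]. IPOT [2] aims at the exact solution by taking proximal steps in relative entropy. It starts from $P_0=\mathbf 1\mathbf 1^{\mathsf T}$ and a constant positive vector $v$. For $t\ge1$ it performs

$$
\begin{aligned}
&Q=P_{t-1}\odot e^{-C/\beta}, &&\textbf{(Tilt)}\\
&\text{repeat } L_t \text{ times: }\ u\leftarrow a/(Qv),\quad v\leftarrow b/(Q^{\mathsf T}u), &&\textbf{(Sweep)}\\
&P_t=\operatorname{diag}(u)\,Q\operatorname{diag}(v). &&\textbf{(Update)}
\end{aligned}\tag{2}
$$

The vector $v$ is carried over between iterations, and this is the *warm start*. The column sums of $P_t$ are always correct, so we measure infeasibility by

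$$
\varepsilon_t=\|P_t\mathbf 1-a\|_1 .
$$

The analysis in [2] assumes summable inner errors, and its authors note that this condition is hard to verify. Chizat [3] likewise points out that it gives no explicit bound on the work needed at each step. We ask which schedules $L_t$ guarantee convergence.

### A. Main Results

Define the *marginal gap*

$$
\Delta=\min\{a(I)-b(J): a(I)>b(J)\},
$$

where $I$ and $J$ range over sets of rows and columns. If all masses are multiples of $1/M$, then $\Delta\ge1/M$.

Let the costs lie in $[0,1]$. Theorems 1 and 2 show that, for small $\beta$, the worst-case number of sweeps needed for convergence is

$$
L_t=\Theta\Big(\frac{t}{\beta\Delta}\Big).\tag{3}
$$

For $L_t=\lceil\lambda t\rceil$ with $\lambda\ge1$ and $\beta\log(2\lambda)$ below an absolute constant, they also give

$$
\sup_{a,b,C}\ \limsup_{t\to\infty}\varepsilon_t=\Theta\Big(\min\Big\{1,\frac1{\beta\lambda}\Big\}\Big).\tag{4}
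$$

The lower bounds are the main contribution. They use $41\times21$ instances and the standard initialization, and they hold at every sufficiently late iteration.

These results have three consequences. First, schedules such as $\log t$, $\sqrt t$ or $t^{0.99}$ can leave an error bounded below by an absolute constant. Second, a regular schedule that solves every problem spends $\omega(T^2)$ sweeps on its first $T$ iterations. Third, the warm start causes this cost, since resetting $v$ makes arbitrarily slow growth sufficient.

**Table I.** Worst-case steady-state error for small $\beta$.

| Regular schedule | Warm start | Reset $v=\mathbf 1$ |
|---|---|---|
| $L_t\to\infty$ and $L_t/t\to0$ | $\Theta(1)$ | $0$ |
| $L_t=\lceil\lambda t\rceil$, $\lambda\ge1$ | $\Theta(\min\{1,1/(\beta\lambda)\})$ | $0$ |
| $L_t/t\to\infty$ | $0$ | $0$ |

### B. Related Work

Proximal methods that solve each subproblem to a prescribed accuracy are analyzed in [2], [4], [5]. Chin and Schiffer [6] show that single-sweep IPOT coincides with the Bregman Douglas–Rachford splitting of [7], and they write it as annealed Sinkhorn with momentum. Lemma 1 below is that representation for general $L_t$.

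For the single-sweep splitting, Hou and Toh [8] prove convergence from a feasible start when the penalty is sufficiently large. They also describe a counterexample of Ma that uses a prescribed infeasible start. The preprint [9] exhibits an open set of nonconvergent data. To our knowledge, neither a lower bound for growing schedules nor a matching error bound was known.

Our upper bounds use established techniques. The first part of Theorem 1 follows the argument of Dvurechensky, Gasnikov and Kroshnin [10]. The second adds a Hall-type argument, as used in matrix scaling by Linial, Samorodnitsky and Wigderson [11]. The reset variant is an annealed Sinkhorn method, whose convergence for concave annealing schedules is characterized in [3]. The low-temperature dynamics of Sinkhorn's algorithm itself are studied in [12].

**Notation.** Exponentials, logarithms and quotients act entrywise. We write $x^+=\max\{x,0\}$ and $\mathrm{KL}(\Pi\|P)=\sum_{ij}\Pi_{ij}\log(\Pi_{ij}/P_{ij})$. For a sequence $h_t$, its velocity is $\dot h_t=h_t-h_{t-1}$ and its extrapolation is $\hat h_t=2h_{t-1}-h_{t-2}$. The solution of (1) with maximal entropy is $P^\star$.

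## II. The IPOT Recursion

**Assumption 1** (Conditions on costs). The entries of $C$ lie in $[0,1]$.

This is a normalization. The iterates depend only on $C/\beta$ and do not change when a constant is added to $C$.

**Assumption 2** (Regular schedule). The positive integers $L_t$ are nondecreasing, and $L_t/t$ is asymptotically equivalent to a monotone sequence.

Assumption 2 is needed only for the lower bounds. It covers $L_t=\lceil c\,t^{p}\log^{q}(t+1)\rceil$ for all $c>0$ and $p,q\ge0$.

For a vector $g$ of column potentials, define

$$
X_t(g)_{ij}=\frac{a_i\,e^{g_j-tC_{ij}/\beta}}{\sum_k e^{g_k-tC_{ik}/\beta}},\qquad
S_t(g)=g+\log\frac{b}{X_t(g)^{\mathsf T}\mathbf 1}.
$$

**Lemma 1** (Second-order form). The iterate $P_t$ is a row scaling of $e^{-tC/\beta}\operatorname{diag}(e^{g_t})$, where

$$
g_t=S_t^{L_t}(2g_{t-1}-g_{t-2}),\qquad g_0=g_{-1}=0.\tag{5}
$$

*Proof.* A constant factor in $v$ does not affect the plans, so start from $v=\mathbf 1$. Let $g_t-g_{t-1}$ be the logarithm of the final $v$ of iteration $t$. The form of $P_t$ follows by induction. At the start of iteration $t$, the matrix $Q\operatorname{diag}(v)$ has column potential $2g_{t-1}-g_{t-2}$. Each sweep applies $S_t$ to this potential. ∎

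## III. Sufficient Schedules

**Theorem 1** (Upper bounds). Let Assumption 1 hold.

1. If $L_t\ge3$, then $\varepsilon_t\le 7t/(\beta L_t)$.
2. If $L_t\ge14t/(\beta\Delta)$ for all large $t$, then $P_t\to P^\star$.

*Proof.* See Appendix A. ∎

For comparison, we also examine the method without its warm start.

**Lemma 2** (Convergence with resets). Let Assumption 1 hold, and reset $v$ to $\mathbf 1$ at the start of every iteration. If $L_t\to\infty$, then $P_t\to P^\star$.

*Proof.* See Appendix A. ∎

## IV. Necessary Schedules

**Theorem 2** (Lower bounds). There are absolute constants $c_0,c_1\in(0,1)$ with the following properties. All instances below are $41\times21$ and satisfy Assumption 1.

1. Let Assumption 2 hold and let $L_t/t$ be bounded. There is $\beta_0>0$, depending only on the schedule, such that for each $\beta\le\beta_0$ some instance has $\liminf_t\varepsilon_t\ge c_0$.
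2. Let $L_t=\lceil\lambda t\rceil$, where $\lambda\ge1$ and $\beta\log(2\lambda)\le c_1$. Then some instance satisfies

$$
\min\Big\{\Delta,\ \liminf_{t\to\infty}\varepsilon_t\Big\}\ \ge\ c_0\min\Big\{1,\frac1{\beta\lambda}\Big\}.
$$

*Proof.* See Section V and Appendices B and C. ∎

**Corollary 1** (Universal schedules). Fix any $\beta>0$ and let Assumption 2 hold. IPOT converges to a solution of (1) for all positive marginals and all real cost matrices if and only if $L_t/t\to\infty$.

*Proof.* Under Assumption 2, $L_t/t$ either tends to infinity or is bounded. Rescale the costs and apply Theorem 1 or Theorem 2, respectively. ∎

**Remark 1** (Critical slope). Let $\Delta_0\le c_0$, $\beta\le1$ and $\beta\log(2/(\beta\Delta_0))\le c_1$. Consider all instances with gap at least $\Delta_0$. The schedule $\lceil\lambda t\rceil$ solves all of them if $\lambda\ge14/(\beta\Delta_0)$. It fails on one of them if $1\le\lambda\le c_0/(\beta\Delta_0)$. This is the precise meaning of (3). Relation (4) follows from Theorem 1(1), Theorem 2(2) and $\varepsilon_t\le2$.

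**Remark 2** (Scope). The lower bounds require the cost range to be large relative to $\beta$, so they are consistent with [8]. We do not determine the worst-case error for large $\beta$ and normalized costs. The constants $c_0$ and $c_1$ are very small, and the results make no claim about typical instances.

## V. The Hard Instance

We read (5) as the motion of particles, one for each column. A column accelerates upward when it receives too little mass and downward when it receives too much.

The instance has a heavy *ground* column, lighter *flyers*, and still lighter *launchers*. A rising flyer takes a row away from the next launcher, which accelerates. The extrapolation in (5) then carries that launcher into the main row of the next flyer. A single sweep lifts this flyer far enough to recover its row, while barely slowing the launcher. The flyer thus inherits the launcher's speed, and the process repeats around a ring.

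### A. Parameters

Let $\kappa>0$ be a small absolute constant and put $\eta=\kappa^4$. Take a nondecreasing schedule, an integer $t_0\ge4/\eta$ and a number $\gamma>0$ such that

$$
\frac{L_s}{s}\le(1+\eta)\frac{L_t}{t}\quad(s\ge t\ge t_0/4),\qquad
w:=\log\frac{1+\gamma}{\eta\gamma}\le\eta\gamma L_1.\tag{6}
$$

From now on, $O(\cdot)$ and $\Theta(\cdot)$ hide absolute constants that do not depend on $\kappa$. The symbol $o(1)$ refers to $\kappa\to0$, uniformly in time and in all choices satisfying (6).

Define

$$
f_t=\gamma L_t,\qquad q_t=\sum_{r=1}^t\Big(1-\frac{r-1}{t}\Big)f_r .
$$

The second difference of $tq_t$ is $f_t$. For $t\ge2$,

$$
q_t-q_{t-1}=\frac{\sum_{r\le t}(r-1)f_r}{t(t-1)}\in[0,f_t/2],\qquad
q_t-q_{t-1}\ge f_t/6\ \text{ if } t\ge t_0/2.\tag{7}
$$

The last bound keeps the terms with $r\ge t/2$ and uses (6). Next set

$$
V_*=\kappa(t_0-1)(q_{t_0}-q_{t_0-1}),\qquad N_*=\frac{V_*}{100f_{t_0}},\qquad \delta=\frac{V_*N_*}{2t_0},
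$$

$$
\delta_0=\kappa q_{t_0},\qquad t_1=t_0+\lceil100N_*\rceil,\qquad U=100q_{t_1},\qquad F=1000\,t_0f_{t_0}.
$$

The length, time and speed scales at iteration $t$ are

$$
d_t=\delta t,\qquad N_t=\sqrt{d_t/(50f_t)},\qquad V_t=100f_tN_t=2d_t/N_t .
$$

In particular, $N_{t_0}=N_*$ and $V_{t_0}=V_*$. From (6) and (7),

$$
N_*=\Theta(\kappa t_0),\quad \delta\le\delta_0\le(3+o(1))V_*,\quad U\le F/10,\quad f_t=o(d_t),\quad \delta_0=o(F).\tag{8}
$$

The relation $f_t=o(d_t)$ holds for all $t\ge1$. For $t\le t_0$ it follows from $\delta/f_{t_0}=\Theta(\kappa^2t_0)$, and afterwards from (6).

For $t\ge t_0/2$ we also have $N_t=o(t)$ and $\delta=o(V_t)$. Consequently, $f_t$, $d_t$, $N_t$ and $V_t$ change by a factor $1+o(1)$ over the next $300N_t$ iterations.

### B. Masses and Costs

The columns are the ground, flyers $0,\dots,9$, and launchers $0,\dots,9$.

- For $1\le p\le9$, launcher $p$ *strikes* flyer $p$. It is *triggered* by the preceding flyer in the cycle $1,\dots,9$.
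- Launcher $0$ strikes flyer $1$ and is triggered by flyer $0$. This pair starts the ring.

Flyers $1,\dots,9$ have gravity $k=1$. Flyer $0$ and all launchers have $k=100$. Put $\alpha_0=\kappa$, and put $\alpha_p=100$ and $\delta_p=\delta$ for $p\ge1$. Let $\theta_p=e^{-(100+\alpha_p)\gamma}$.

A flyer has mass $e^{-k\gamma}$ and a launcher has mass $\eta e^{-100\gamma}$. The $41$ rows are listed below, with costs given as entries of $C/\beta$. Every row has cost $0$ to the ground. All other unlisted entries equal $F$.

| Row | Mass | Listed costs |
|---|---|---|
| Ground row | $1/\eta$ | none |
| Floor of a flyer | $1$ | $0$ to the flyer; $\delta_p$ to each launcher $p$ that strikes it |
| Floor of launcher $p$ | $\eta\theta_p$ | $0$ to the launcher |
| Brake of launcher $p$ | $\eta(1-\theta_p)$ | $\delta_p$ to the launcher |
| Trigger of launcher $p$ | $\eta(1-\theta_p)$ | $0$ to the launcher; $50\delta$ to the flyer that triggers it |

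Round all these masses up to multiples of $\omega=\eta^2e^{-200\gamma}\min\{\gamma,1\}$. Give the ground the mass that balances the totals, which is $1/\eta+O(\min\{\gamma,1\})$. Finally, subtract $U$ from all costs in the column of flyer $0$.

The total mass is at most $2/\eta$. Normalizing it does not change $S_t$, so we postpone that step.

### C. Dynamics of One Iteration

The *height* of a column is its potential minus that of the ground. For flyer $0$ we add $Ut$, which cancels the shift in its costs. All heights are zero at time $0$. Flyer $0$ starts with velocity $U$, and all other velocities are zero.

We write $x$ for the height of a flyer and $y$ for that of a launcher. For launcher $p$, let

$$
s=y-\delta_pt,\qquad z=x-50d_t,
$$

where $x$ belongs to the flyer that triggers it. For a flyer, $\hat s$ denotes the largest $\hat s$ among the launchers that strike it. This is $-\infty$ for flyer $0$.

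**Lemma 3** (Rules of motion). There is an absolute constant $A$ with the following property. Suppose that at iteration $t$ all extrapolated heights are at most $Ft/4$ and all $\hat s\le10d_t$. Write $f=f_t$ and $\xi=\xi_t=A\eta f_t$.

(a) Every flyer satisfies
$$\max\{\hat x,\hat s,0\}-kf-\xi\le x_t\le\max\{\hat x-kf,\hat s,0\}+\xi .$$

(b) Launcher $p$ satisfies
$$\hat y-Af\le y_t\le\hat y^++\alpha_pf+\xi,\qquad s_t\le(\hat s-100f)^++\xi .$$

(c) If $\hat y^+\le\min\{\delta_pt,\hat z\}-Af$, then $y_t\ge\hat y^++\alpha_pf-\xi$.

(d) The height of every flyer and launcher satisfies $h_t\ge-k\gamma-\xi$. Call a flyer *undisturbed* if $\hat s\le-Af$, and a launcher *undisturbed* if $\hat z\le-Af$. An undisturbed column satisfies
$$h_t\le\max\{\hat h-kf,-k\gamma\}+\xi .$$

*Proof.* See Appendix B. ∎

## Appendix A: Proofs of Theorem 1 and Lemma 2

Write $\varepsilon(P)=\|P\mathbf 1-a\|_1$ and $\mathcal D(P)=\min_{\Pi\in\mathcal U}\mathrm{KL}(\Pi\|P)$. Let $P^\ell$ be the plan after sweep $\ell\ge1$ of iteration $t$, and put $B=t/\beta$.

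Let $\Pi_t$ be the unique scaling of $e^{-BC}$ in $\mathcal U$. The difference $\mathrm{KL}(\Pi\|P^\ell)-\mathrm{KL}(\Pi\|\Pi_t)$ is constant over $\Pi\in\mathcal U$. Hence $\mathcal D(P^\ell)=\mathrm{KL}(\Pi_t\|P^\ell)$. We need three estimates.

*Descent.* A row or column normalization moves the plan, in $\ell_1$, by exactly the error it corrects. The row normalization lowers $\mathrm{KL}(\Pi\|\cdot)$ by $\mathrm{KL}(a\|P^\ell\mathbf 1)$ for every $\Pi\in\mathcal U$, and the column normalization does not raise it. Pinsker's inequality gives

$$
\varepsilon(P^{\ell+1})\le\varepsilon(P^\ell),\qquad
\mathcal D(P^{\ell+1})\le\mathcal D(P^\ell)-\tfrac12\varepsilon(P^\ell)^2.\tag{9}
$$

*Bounded potentials.* The row potentials of $P^\ell$ and $\Pi_t$ both have the form $\log a-\log(e^{-BC}v')$ with $v'>0$. Their difference $\phi$ therefore has oscillation at most $2B$. Thus

$$
\mathcal D(P^\ell)\le\big\langle\log(P^\ell/\Pi_t),P^\ell-\Pi_t\big\rangle
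=\langle\phi,P^\ell\mathbf 1-a\rangle\le B\,\varepsilon(P^\ell).\tag{10}
$$

*Small errors.* Suppose that $P^{\mathsf T}\mathbf 1=b$ and $\rho:=\varepsilon(P)/(2\Delta)\le1/2$. Whenever $a(I)>b(J)$,

$$
P(I\times J^c)\ge a(I)-\varepsilon(P)/2-b(J)\ge(1-\rho)\big(a(I)-b(J)\big).
$$

By the max-flow min-cut theorem, some $\Pi\in\mathcal U$ satisfies $\Pi\le P/(1-\rho)$. Since $-\log(1-\rho)\le2\rho$,

$$
\varepsilon(P)\le\Delta\quad\Longrightarrow\quad\mathcal D(P)\le\varepsilon(P)/\Delta.\tag{11}
$$

The entropic solutions $\Pi_t$ converge to $P^\star$ [13, Proposition 4.1]. By (11) and Pinsker's inequality, $\varepsilon_t\to0$ therefore implies $P_t\to P^\star$.

**Theorem 1(1).** By (9) and (10), $1/\mathcal D(P^\ell)$ grows by at least $1/(2B^2)$ per sweep. Hence $\mathcal D(P^\ell)\le2B^2/(\ell-1)$. Summing (9) from $\ell$ to $L_t-1$ gives

$$
\varepsilon_t^2\le\frac{4B^2}{(\ell-1)(L_t-\ell)}.
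$$

For $\ell=1+\lfloor(L_t-1)/2\rfloor$, the denominator is at least $L_t^2/12$. The claim follows.

**Theorem 1(2).** For large $t$, part 1 shows that the error after $\lceil L_t/2\rceil$ sweeps is at most $\Delta$. At that point $\mathcal D\le1$ by (11). The remaining sweeps give $\varepsilon_t^2\le2/\lfloor L_t/2\rfloor\to0$.

**Lemma 2.** For $t\ge2$, the tilt raises $\mathcal D$ by at most $1/\beta$ and leaves total mass at most one. A first sweep from $v=\mathbf 1$ then does not raise $\mathcal D$. By (9),

$$
\mathcal D(P_t)\le\mathcal D(P_{t-1})+1/\beta-(L_t-1)\varepsilon_t^2/2.\tag{12}
$$

If $\varepsilon_t\le\Delta$, then $\mathcal D(P_t)\le1$. Otherwise (12) gives $\mathcal D(P_t)\le\mathcal D(P_{t-1})$ once $t$ is large. Thus $\mathcal D(P_t)$ is bounded, and (12) yields $\varepsilon_t\to0$. ∎

## Appendix B: Proof of Lemma 3

We repeatedly use $\gamma\le f$, $1\le w\le\eta f$, and $e^{-w}\le\eta\min\{\gamma,1\}$. We argue by induction over the sweeps, assuming that the current heights are at most $Ft/2$ and that all $s\le50d_t$. The upper bounds below preserve both conditions.

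**One sweep.** In each row the ground has weight $1$, and each unlisted entry has weight at most $e^{-Ft/2}$. A column of height $h$ receives at most $(2/\eta)e^{h-Ft}$ through unlisted entries. It receives at least $\eta e^{-200\gamma}e^{h-Ft/2}/21$ from its floor. Unlisted entries therefore account for a fraction at most $e^{-Ft/4}\le\eta\gamma$ of any row or column.

A trigger row has mass $O(\eta\gamma)$. Since $s\le50d_t$, a flyer's share of it is at most a constant times its share of its own floor. Rounding changes the column masses and the masses received by factors $e^{O(\eta\gamma)}$. For a launcher, this holds because its shares of the brake and trigger are at most a constant times its share of its floor.

Put $Z=1+e^x+\sum e^s$, summing over the launchers that strike the flyer. Put $D=\delta_pt$ and $\theta=\theta_p$. One sweep then gives

$$
x'=\log Z-k\gamma+\mathrm{err},\tag{13}
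$$

$$
y'=-100\gamma-\log\Big[\frac{\theta}{1+e^y}+\frac{1-\theta}{e^D+e^y}+\frac{1-\theta}{1+e^y+e^z}+\frac{e^{-D}}{\eta Z}\Big]+\mathrm{err}.\tag{14}
$$

In (14), $Z$ belongs to the flyer that is struck. The errors include the motion of the ground. The ground receives almost all of its own row, at most a share $1/(1+e^h)$ of each floor, and mass $O(\eta\gamma)$ from the other rows. Hence

$$
-O(\eta\gamma)\le\mathrm{err}\le O(\eta)\Big(\gamma+\sum_h\frac1{1+e^h}\Big),\tag{15}
$$

where the sum runs over all flyers and launchers.

**Accumulated error.** If $y\le D-201f$, the second and fourth terms in (14)'s bracket total at most $\eta\gamma$ times the first. In that case

$$
y'\ge\log(1+e^y)-100\gamma-O(\eta\gamma).
$$

Otherwise, the launcher receives mass at most $2$, so $y'\ge y-O(f)\ge D/2$. Together with (13), these bounds prove the lower bound in (d). They also show that every height satisfies

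$$
e^{h'}\ge\min\{e^{-101\gamma}(1+e^h),\,1/\gamma\}.
$$

After $\ell$ sweeps, induction gives $1+e^h\ge\sum_{i=0}^{\ell}e^{-101i\gamma}$. Thus $1/(1+e^h)=O(\gamma+1/(\ell+1))$. Since $\log L_t\le f+w$, the absolute errors (15) sum to $O(\eta f)$ over the whole iteration.

**Upper bounds.** Suppose that every sweep satisfies $h'\le\log(e^h+3e^M)+c\gamma+\mathrm{err}$, where $|c|\ge\eta$. Unrolling this inequality for $e^h$ produces a geometric sum, which is at most $e^w$ times its largest term. After $\ell\ge1$ sweeps,

$$
h\le\max\{\hat h+c\gamma\ell,\ M+c\gamma,\ M+c\gamma\ell\}+O(\eta f).\tag{16}
$$

Keeping only the first term of the bracket gives $y'\le\log(1+e^y)+\alpha_p\gamma+\mathrm{err}$. Keeping the first two gives $s'\le\log(1+e^s)-100\gamma+\mathrm{err}$. By (16), these yield both upper bounds in (b). They also show that, throughout the iteration,

$$
y\le\hat y^++101f,\qquad s\le\hat s^++O(\eta f).\tag{17}
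$$

Applying (16) to (13) now proves the upper bound in (a). It also gives $x\le\max\{\hat x,\hat s,0\}+O(\eta f)$ throughout.

For an undisturbed flyer, (17) keeps all its launchers at $s\le0$. Then (16) with $M=0$ gives (d). For an undisturbed launcher, the bound on $x$ keeps $z\le0$. The first and third terms of the bracket then give $y'\le\log(2+e^y)-100\gamma+\mathrm{err}$, which proves (d).

**Lower bounds.** By (13), the first sweep lifts a flyer to at least $\max\{\hat x,\hat s,0\}-k\gamma$, up to the error. Each later sweep lowers it by at most $k\gamma$, again up to the error. This proves the lower bound in (a), and the same bound holds after every sweep.

Under the hypothesis of (c), with $A\ge403$, we therefore have $y^+\le\min\{D,z\}-201f$ throughout. The last three terms of the bracket are then $O(\eta\gamma)$ times the first. Summing the increments proves (c).

It remains to prove $y_t\ge\hat y-Af$. Any sweep lowers a launcher by at most $O(f)$. After the first sweep, the flyer it strikes has $x\ge\hat s-2f$. Whenever the launcher has dropped to $s\le\hat s-3f$, the bracket is therefore at most $e^{-y}(2-\theta+\gamma)$. Such a sweep lowers it by only $O(\gamma)$. The total drop is $O(f)$. ∎

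## Appendix C: Proof of Theorem 2

A column is *at rest* at time $t$ if $h_t\le-k\gamma+\xi_t$. Rule (d) has three consequences:

- A column at rest has $\hat h_{t+1}\le-k\gamma+3\xi_t$, so it disturbs no other column at time $t+1$.
- It stays at rest as long as it is undisturbed.
- An undisturbed column is either at rest at time $t$ or satisfies $\dot h_t\le\dot h_{t-1}-kf_t+\xi_t$.

We assume the rules of Lemma 3 for now and verify its hypotheses below. Each estimate at time $t$ uses information only up to time $t$.

Write $f,d,N,V$ for the scales at a time $\tau\ge t_0/2$. A launcher *strikes at time $\tau$* if

$$
\begin{aligned}
&\hat s_\tau>-Af_\tau,\qquad \dot s_{\tau-1}=(1+o(1))V,\\
&\dot s_t\le(1+o(1))V,\quad s_t\le2d &&\text{on }[\tau-1,\tau+160N],\\
&\hat s_t\le-Af_t &&\text{on }[\tau+160N,\tau+205N].
\end{aligned}\tag{18}
$$

For a launcher that starts from $s\le\xi$, the speed bound in (18) implies the height bound. Indeed, by (b), every step ending at $s_t>\xi_t$ lowers the velocity by at least $100f_t-\xi_t$. Hence

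$$
s_t\le(1+o(1))\frac{V^2}{200f}=(1+o(1))d.\tag{19}
$$

### A. One Pass Along the Ring

**Lemma 4** (Flight). Let flyer $p\ge1$ be at rest at time $\tau-1$ and be struck at time $\tau$. Suppose that no other launcher disturbs it until $\tau+205N$. Then it is back at rest by that time.

Its signal $z=x-50d_t$ first satisfies $\hat z>-Af_t$ at a time $\sigma\in[\tau+24.5N,\tau+29.5N]$. On $[\sigma,\sigma+1.2N]$, the value $\hat z$ rises by at least $0.65V$ per step. From $\tau+177N$ until the flyer is next disturbed, $\hat z\le-Af_t$.

*Proof.* Rules (a) and (b) give $x_\tau\le\hat s_\tau+O(f)$ and

$$
x_{\tau+1}\ge\hat s_{\tau+1}-O(f)\ge\hat s_\tau+\dot s_{\tau-1}-O(f).
$$

Thus $\dot x_{\tau+1}\ge(1-o(1))V$. By (a), the velocity subsequently drops by at most $(1+o(1))f$ per step.

For the upper bound, rule (a) leaves two cases. Either the velocity drops by at least $f_t-\xi_t$, or $x_t\le\hat s_t^++\xi_t$. Rules (a) and (b) also give $x_{t-1}\ge s_{t-1}^+-O(f)$. In the second case, therefore, $\dot x_t\le\dot s_{t-1}^{\,+}+O(f)$. It follows that $\dot x_t\le(1+o(1))V$ up to time $\tau+160N$.

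Put $\nu=(t-\tau)/N$. For $2\le\nu\le160$, the lower bound on the velocity gives $x_t\ge3d$, which excludes the second case. For $160\le\nu\le205$, the flyer is undisturbed. Until it lands, we thus have

$$
2\nu-\frac{\nu^2}{100}-o(1)\le\frac{x_t}{d}\le2\nu-\frac{((\nu-2)^+)^2}{100}+o(1).\tag{20}
$$

The upper bound is below $50$ for $\nu\le24.5$ and for $\nu\ge177$, and it is negative at $\nu=205$. The lower bound exceeds $50$ at $\nu=29.5$. For $2\le\nu\le31$, the velocity is at least $(0.69-o(1))V$ and $\hat x_t=x_t+O(f)$. These facts prove the claims. ∎

**Lemma 5** (Launch). Let launcher $p\ge1$ be at rest at time $\sigma-1$, where $\sigma\ge t_0/2$, and use the scales at time $\sigma$. Suppose that $\hat z_\sigma>-Af$ and that $\hat z$ rises by at least $0.6V$ per step on $[\sigma,\sigma+1.1N]$. Suppose also that the launcher is undisturbed on $[\sigma+153N,\sigma+210N]$.

Then it first disturbs its flyer at time $\sigma+(1+o(1))N$, and it strikes at that time. It is back at rest by $\sigma+157N$.

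*Proof.* Rules (b) and (d) give

$$
\dot y_t\le\max\{\dot y_{t-1},101f_t\}+\alpha_pf_t+\xi_t.\tag{21}
$$

For $t=\sigma+j$ with $1\le j\le1.1N$, it follows that

$$
\hat y_t^+\le(50+o(1))fj^2+O(fj)\le(0.55+o(1))Vj\le\hat z_t-Af_t.
$$

Rule (c) therefore applies from time $\sigma+1$ until $\hat s>-Af_t$. At time $\sigma+1$, the height and velocity are positive and $O(f)$. Afterwards the acceleration is $(100+o(1))f$. The launcher reaches its threshold after $(1+o(1))N$ steps, with velocity $(1+o(1))V$.

To bound later velocities, let $\bar f$ be the largest $f_t$ on the window, and put $W_t=\max\{\dot y_t,101\bar f\}$. Consider a maximal run of steps with $\dot y_t>101\bar f$. During this run, (21) gives

$$
W_t^2-W_{t-1}^2\le(200+o(1))f\,\dot y_t .
$$

By (b), $W_t\le W_{t-1}$ whenever $s_t>\xi_t$. The height increases throughout the run, so the remaining steps cover a distance of at most $(1+o(1))d$. Hence $W_t^2\le(200+o(1))fd=(1+o(1))V^2$.

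By (19), $y_t\le3d$. Consider the launcher $\nu N$ steps after time $\sigma+153N$. Unless it has come to rest, its height is at most $(3+2\nu-\nu^2+o(1))d$. It therefore comes to rest before $\nu=4$. This proves all of (18). ∎

The hypotheses of Lemma 5 contain no $o(1)$ terms. Its errors therefore do not accumulate from one pass to the next.

### B. Starting the Ring

**Lemma 6** (Start). Launcher $0$ first disturbs flyer $1$ at a time $\tau_1=t_0+o(N_*)$, and it strikes at that time. It never disturbs that flyer after $t_0+110N_*$.

*Proof.* Write $f=f_{t_0}$. By (a) and (d), flyer $0$ satisfies

$$
x_t/t=100(q_{t_1}-q_t)+O(\eta q_t)
$$

until it comes to rest. For $t\le2t_0$, the error is $O(\eta t_0f)=o(V_*)$.

By (7), $x_t/t\ge16V_*$ for $t\le t_0+N_*$. On this range, (8) gives $\hat z_t\ge\delta_0t$ for launcher $0$. Relation (7) also shows that flyer $0$ is permanently at rest by $t_0+102N_*$.

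Rules (b) and (c) thus give launcher $0$ the acceleration $(\kappa+O(\eta))f_t$ until it first disturbs flyer $1$. Up to and including that time,

$$
\hat s_t/t=\kappa(q_t-q_{t_0})+O(\eta t_0f).
$$

By (7), $|q_t-q_{t_0}|\ge|t-t_0|f/36$. The first disturbance therefore occurs at $\tau_1=t_0+O(\eta t_0/\kappa)=t_0+o(N_*)$. Moreover,

$$
\dot s_{\tau_1-1}=\kappa\Big(\sum_{r\le t_0}f_r-q_{t_0}\Big)+o(V_*)=(1+o(1))V_* .
$$

Since $\alpha_0=\kappa$, inequality (21) allows only $o(V_*)$ further velocity over the next $161N_*$ steps. Together with (19), this gives the first two lines of (18).

After flyer $0$ lands, launcher $0$ is permanently undisturbed. Within $5N_*$ steps it is at rest or has $s\le-5d_{t_0}$ and negative velocity. In the latter case, it continues to fall and comes to rest within $O(\sqrt{V_*t_0/f})=o(t_0)$ steps. During this fall, $f_t\le2f$ and $\hat s_t\le-Af_t$. ∎

### C. Perpetual Motion

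All ring columns are at rest at time $1$, by (d). They remain so until $\tau_1$. Lemmas 4 and 5 then produce successive strikes on flyers $1,\dots,9,1,\dots$, at times satisfying

$$
25N_{\tau_r}\le\tau_{r+1}-\tau_r\le31N_{\tau_r}.\tag{22}
$$

We justify this by induction on time. A flyer is struck again only after nine passes, which take at least $(225-o(1))N_{\tau_r}$ steps. It has returned to rest after $205N_{\tau_r}$ steps.

A launcher triggered at time $\sigma$ is undisturbed from $\sigma+153N_\sigma$ until the next flight of its triggering flyer reaches the threshold. By (22), this happens after $\sigma+210N_\sigma$. Launcher $0$ is permanently inactive before launcher $1$ first strikes. Thus the hypotheses of both lemmas hold whenever they are used.

The same induction verifies the hypotheses of Lemma 3. All launchers have $\hat s\le3d_t$, all ring flyers have $\hat x\le110d_t$, and flyer $0$ has $\hat x\le Ut$. By (8), every extrapolated height is at most $Ft/4$.

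### D. The Marginal Error

By (22), at every sufficiently large time some flyer has $2\le\nu\le40$ in (20). At the last sweep of that iteration, $x-s^+\ge d$ for each launcher that strikes it.

Consider this flyer's floor row in $P_t$. Its entry in the flyer's column is at most $e^{-\gamma}+\omega$, the mass of that column. Its ground entry is $O(e^{-d})$. In a striking launcher's column, its fraction of the mass is at most

$$
\frac{O(1)\,e^{-D}(1+e^y)}{\eta\theta Z}\le e^{-d+O(f)},
$$

by comparison with the launcher's floor. Its unlisted entries total $O(e^{-Ft/4})$.

Since $\log(1/\omega)=O(f)$, the row sum is at most $e^{-\gamma}+2\omega$. Its target is at least $1$, so the deficit is at least $\min\{\gamma,1\}/2$. All masses are multiples of $\omega$. After normalization, we obtain

$$
\liminf_t\varepsilon_t\ge\frac\eta4\min\{\gamma,1\},\qquad
\Delta\ge\frac{\eta^3}{2}e^{-200\gamma}\min\{\gamma,1\}.\tag{23}
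$$

### E. Choosing the Parameters

Fix $\kappa$ small enough for all the preceding estimates. The entries of $C/\beta$ lie in $[-F/10,F]$. After adding a constant, Assumption 1 holds provided that

$$
1100\,t_0\gamma L_{t_0}\beta\le1.\tag{24}
$$

Put $\gamma_*=\eta^{-1}\log(2/\eta)$. This value satisfies the second condition in (6) for every schedule.

*Part 1.* If $L_t/t$ is bounded, Assumption 2 makes it asymptotically equivalent to a nonincreasing sequence. The first condition in (6) then holds for a large enough $t_0$. Take $\gamma=\gamma_*$ and let $\beta_0$ give equality in (24). The claim follows from (23).

*Part 2.* Take $t_0=\lceil4/\eta\rceil$. Since $\lambda\le L_t/t\le\lambda+1/t$, the first condition in (6) holds. Set

$$
c_2=\frac1{2200\,t_0^2},\qquad \gamma=\min\Big\{\gamma_*,\frac{c_2}{\beta\lambda}\Big\}.
$$

Condition (24) follows from $L_{t_0}\le2\lambda t_0$. If $\gamma<\gamma_*$ and $\beta\le c_2$, then $\eta\gamma L_1\ge\eta c_2/\beta$ and $w\le\log(2\lambda/\eta)$. The second condition in (6) therefore holds whenever $\beta\log(2\lambda)\le c_1$, for a sufficiently small absolute $c_1$.

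Finally, $\gamma\le\gamma_*$, and $\gamma_*$ is an absolute constant. Both bounds in (23) are thus at least $c_0\min\{1,1/(\beta\lambda)\}$ for an absolute $c_0>0$. ∎
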